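# FAILURE OF THE SPLINE INVERSE THEOREM FOR LOGISTIC NEURAL NETWORKS WITH FREE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For three-layer networks with one input, $n$ logistic hidden units and unrestricted weights, we show that the inverse theorem known for free-knot splines and rational functions is false. Some of these networks stay at a fixed relative $L^2$ distance from every function with $cn\log n$ monotone pieces. Consequently, for every $\alpha>0$ there is a function whose $L^2$ error is $O(n^{-\alpha})$ with $n$ logistic units, but at least $c(n/\log n)^{-\alpha}$ with $n$ piecewise linear units, $n$ spline pieces of any fixed degree, or rational functions of degree $n$. In the other $L^p$ norms a separation holds along a subsequence, with a power of $\log n$ for $1<p<\infty$ and with $\log\log n$ for $p=1,\infty$. The order $n\log n$ is exact in $L^2(\mathbf R)$ for networks whose units have a common center and slope ratio at most $n$. We also bound the best constant in the total variation inequality for logistic networks from below by the Riemann zeta function on the line $\operatorname{Re}s=1$. No matching upper bound is proved for general networks.

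*Keywords*: Order of approximation; neural networks; inverse theorem; Bernstein inequality; Riemann zeta function.

AMS Subject Classification: 41A25, 41A27, 41A17, 11M06

## 1. Introduction

A direct theorem gives a number of hidden neurons that suffices for a function of known smoothness. An inverse theorem recovers the smoothness from the speed of approximation. When the two match, they determine the essential order of approximation. Suzuki [15] constructed two families of networks for periodic functions, one with piecewise linear units and one with logistic units. Wang, Xu and Zou [19] gave upper and lower estimates for both families, and arrived at the same Lipschitz condition for both. Their weights are prescribed by formulas. It is therefore natural to ask whether the two kinds of units still have the same essential order, function by function, when all weights are chosen optimally.

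In one variable the piecewise linear side is completely understood. These networks are free-knot splines, whose approximation spaces Petrushev [11] characterized by Besov smoothness. For $1<p<\infty$, rational functions have the same spaces [10, 11]. The direct theorem carries over to logistic networks through the bases of Kyriazis and Petrushev [4]. What is missing is the corresponding Bernstein inequality. DeVore, Hanin and Petrova [2] single out such inverse inequalities for networks as a major problem. The inverse estimates in Ref. 3 concern piecewise polynomial activations, and the recent ones in Refs. 5 and 6 concern powers of ReLU with fixed hidden parameters. For logistic units, Maiorov and Meir [7] proved a worst-case lower bound on Sobolev classes, which does not determine the order for an individual function.

In this paper we show that the missing inequality is false. We construct logistic networks with $n$ units that have of order $n\log n$ oscillations of comparable $L^2$ weight. They outperform, on suitable functions, every method whose approximants have $O(n)$ monotone pieces.

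The cause is that the poles of the logistic function form an arithmetic progression. When $O(n)$ units synthesize a wave of frequency $n$, they also produce dilated copies of it at no further cost. These copies fill about $\log n$ further scales, and their amplitudes are segments of the series for the zeta function.

Several ingredients are borrowed. The link between dilates of the logistic function and $\zeta$ is classical, and underlies Salem's criterion for the Riemann hypothesis [13]. Our choice of frequencies for $p\ne2$ adapts the resonance method [1, 14]. Counting oscillations is a standard way to prove lower bounds for networks; see Ref. 16.

Section 2 contains the notation, the main results and some remarks. Section 3 constructs the networks and proves the lemmas. The main results are proved in Sec. 4, and Sec. 5 states what remains open.

## 2. Notations and Main Results

Let $\|\cdot\|_p$ be the normalized $L^p$ norm on $[-\pi,\pi]$. Let $L^p_{2\pi}$ be the corresponding space of real $2\pi$-periodic functions, continuous if $p=\infty$. Put
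$$SG(x)=(1+e^{-x})^{-1},\qquad PL(x)=\min\{1,\max\{0,x\}\},$$
and
$$SN_n=\Big\{c_0+\sum_{j=1}^nc_j\,SG(a_jx+b_j):\ a_j,b_j,c_j\in\mathbf R\Big\}.$$
Define $PN_n$ in the same way with $PL$. Since $\tanh x=2SG(2x)-1$, we may also use $\tanh$ as the logistic unit.

Let $S_{N,r}$ be the set of piecewise polynomials of degree less than $r$ with at most $N$ pieces. Let $R_N$ be the set of real rational functions of degree at most $N$ without poles in $[-\pi,\pi]$. We write $E(f,\mathcal A)_p=\inf_{h\in\mathcal A}\|f-h\|_p$.

**Definition 2.1.** A function on an interval belongs to $M_N$ if the interval can be divided into at most $N$ subintervals, in the interior of each of which the function is monotone.

Thus $PN_N\subset S_{2N+1,2}$, $S_{N,r}\subset M_{rN}$ and $R_N\subset M_{2N}$.

For $1<p<\infty$, $p\ne2$, fix any $0<\beta<\min\{1/p,\,1-1/p\}$. Define
$$\Lambda_p(n)=\begin{cases}\log n,&p=2,\\ (\log n)^\beta,&1<p<\infty,\ p\neq2,\\ \log\log n,&p=1,\infty.\end{cases}$$
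The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $p$, $\beta$ and, where these occur, $\alpha$ and $r$.

**Theorem 2.1.** *Let $1\le p\le\infty$. For every sufficiently large $n$ there is a network $g\in SN_n$ such that*
$$\|g\|_p=1,\qquad E(g,M_N)_p\ge c\quad\text{for all }N\le cn\Lambda_p(n).\tag{2.1}$$

**Theorem 2.2.** *The following hold for all sufficiently large $n$.*

1. *There is $g=\sum_{j=1}^nc_j\tanh(a_jx)$ with $1\le a_j\le C$, $\sum|c_j|\le e^{Cn}$ and $\|g\|_{L^2(\mathbf R)}=1$, whose distance in $L^2(\mathbf R)$ from $M_N$ is at least $c$ for all $N\le cn\log n$.*
2. *Conversely, let $g=\sum_{j=1}^nc_j\tanh(a_jx)\in L^2(\mathbf R)$, with $1\le a_j\le n$ and arbitrary real $c_j$. For $1/n\le\varepsilon\le1$ there is a step function $h$ with at most $C\varepsilon^{-1}n\log n$ pieces such that $\|g-h\|_{L^2(\mathbf R)}\le\varepsilon\|g\|_{L^2(\mathbf R)}$.*
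3. *There is $g\in SN_n$, with all weights and biases at most $Cn$ in absolute value, such that $\|g\|_2=1$ and $E(g,M_N)_2\ge c$ for all $N\le cn\log\log n$.*

**Theorem 2.3.** *Let $\alpha>0$.*

1. *There is $f\in L^2_{2\pi}$ such that, for all sufficiently large $n$,*
$$E(f,SN_n)_2\le Cn^{-\alpha},\qquad E(f,M_n)_2\ge c\Big(\frac{\log n}{n}\Big)^{\alpha}.\tag{2.2}$$
2. *Let $1\le p\le\infty$ and let $r>\alpha$ be an integer. There is $f\in L^p_{2\pi}$ with $E(f,SN_n)_p=O(n^{-\alpha})$ such that, for infinitely many $N$,*
$$E(f,S_{N,r}\cup R_N)_p\ge c\Big(\frac{\Lambda_p(N)}{N}\Big)^{\alpha}.\tag{2.3}$$

**Theorem 2.4.** *Let $\Theta_n=\sup\{\operatorname{Var}_{\mathbf R}g:\ g\in SN_n,\ \sup_{\mathbf R}|g|\le1\}$. For all sufficiently large $n$,*
$$\Theta_n\ge cn\max_{2\le t\le cn}|\zeta(1+it)|\qquad\text{and}\qquad\Theta_n\ge cn\log\log n.\tag{2.4}$$

**Remark 2.1.** Let $p<\infty$, $0<\alpha<r$ and $1/\tau=\alpha+1/p$. Petrushev's direct theorem [11] states that $E(g,S_{N,r})_p\le CN^{-\alpha}|g|_{B^\alpha_{\tau,\tau}}$. Hence the networks of Theorem 2.1 satisfy
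$$|g|_{B^\alpha_{\tau,\tau}}\ge c\,\big(n\Lambda_p(n)\big)^\alpha\|g\|_p .$$
The Bernstein inequality with the factor $n^\alpha$, which holds for splines, therefore fails for $SN_n$ for every $\alpha>0$ and every $1\le p<\infty$.

**Remark 2.2.** The separation is not a saturation effect, since it holds for arbitrarily small $\alpha$ and against splines of every fixed order. The separation from piecewise linear networks also holds with $m$ inputs. To see this, take the target $f(x_1)$ and restrict the networks to lines parallel to the first axis.

**Remark 2.3.** For $p=2$, the derivative of the network in (2.1) changes sign at least $cn\log n$ times. So does $g(\cdot+h)-g\in SN_{2n}$ for small $h>0$. Thus a logistic network with $n$ units can have $cn\log n$ isolated real zeros.

**Remark 2.4.** For $PN_n$, and for rational functions of degree $n$, the quantity corresponding to $\Theta_n$ is $O(n)$. By (2.4), a proof of $\Theta_n=O(n\log\log n)$ would prove $\zeta(1+it)=O(\log\log t)$, the bound that Littlewood derived from the Riemann hypothesis. The classical unconditional bound of Vinogradov and Korobov is $O(\log^{2/3}t)$; see Ref. 17.

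## 3. Preliminaries

Fix $p$, and choose $\sigma\in[1/2,1]$, a change of variable $x(u)$, and coefficients $\epsilon_k$ as follows:

- If $p\ge2$, then $\sigma=1-1/p$, $x(u)=e^u$, and $\epsilon_k=1$ for odd $k$, $\epsilon_k=0$ for even $k$.
- If $p<2$, then $\sigma=1/p$, $x(u)=e^{-u}$, and $\epsilon_k=(-1)^{k-1}$.

The map $(Ug)(u)=x(u)^{1/p}g(x(u))$ is an isometry of $L^p(0,\infty)$ onto $L^p(\mathbf R)$. Fix a smooth function $w$ supported in $[-1,1]$, with $0\le w\le1$ and $w=1$ on $[-\frac12,\frac12]$. Define
$$A_t(u)=\sum_{k\ge1}\epsilon_kk^{-\sigma+it}\,w(\log k-u).$$
Then $A_t(u)=0$ for $u\le-1$, and counting terms gives
$$|A_t(u)|+|A_t'(u)|\le Ce^{(1-\sigma)u}.\tag{3.1}$$
We write $\varphi(x)=SG(-x)$.

**Lemma 3.1.** *Let $T\ge1$, $B\ge1$ and $\psi\in\{\tanh,\varphi\}$. Let $\gamma$ be holomorphic on the strip $|\operatorname{Im}z|\le1$, with*
$$|\gamma(z)|\le e^{BT-T|\operatorname{Re}z|}.\tag{3.2}$$
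*Put $h=2\pi/((B+1)T)$. Then for all $x>0$,*
$$\Big|\int_{\mathbf R}\gamma(v)\psi(e^vx)\,dv-h\sum_{|jh|\le B+1}\gamma(jh)\psi(e^{jh}x)\Big|\le C_Be^{-T}.$$

**Proof.** The function $\psi$ is bounded in the sector $|\arg z|\le1$. So the integrand has $L^1$ norm at most $K=Ce^{BT}$ on every horizontal line of the strip, and it decays uniformly at infinity. The error of the infinite trapezoidal rule is then at most $2K/(e^{2\pi/h}-1)\le Ce^{-T}$, by Theorem 5.1 of Ref. 18. By (3.2), the terms with $|jh|>B+1$ sum to at most $C_Be^{-T}$. □

The next lemma is our counterpart of the approximation of a sine by sigmoidal units in Refs. 15 and 19. The wave is now periodic in $\log x$, and all of its dilated copies are retained.

**Lemma 3.2.** *Let $T\ge1$. There are at most $CT$ slopes $a_j>0$, independent of $t$, and complex weights $c_j(t)$, continuous in $t\in[-T,T]$ with $\sum_j|c_j(t)|\le e^{CT}$, such that $g_t(x)=\sum_jc_j(t)\psi(a_jx)$ satisfies*
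$$\big|Ug_t(u)-e^{-itu}A_t(u)\big|\le CT^{-1}e^{(1-\sigma)u}.\tag{3.3}$$
*If $p\ge2$, then $\psi=\tanh$, $c\le a_j\le C$, and (3.3) holds for all real $u$. If $p<2$, then $\psi=\varphi$ and (3.3) holds for $u\ge-1$.*

**Proof.** Let $\omega(v)=e^{v/p}w(v)$ if $p\ge2$, and $\omega(v)=e^{-v/p}w(v)$ if $p<2$. Define the entire functions
$$\omega_T(z)=\sqrt{T/\pi}\int\omega(y)e^{-T(z-y)^2}dy,\qquad W(z)=e^{itz}\omega_T(z).$$
For real $v$ and $|y|\le3$, and a suitable constant $B$,
$$|W(v+iy)|\le C\sqrt T\exp\big(12T-T(|v|-1)_+^2\big)\le e^{BT-T|v|}.\tag{3.4}$$
Taylor's formula for $|v|\le2$, and the Gaussian decay for $|v|>2$, give
$$|\omega_T(v)-\omega(v)|\le CT^{-1}e^{-2|v|}.\tag{3.5}$$

*The case $p\ge2$.* Put $\gamma(z)=\frac14[W(z+i\pi/2)+W(z-i\pi/2)]$. It satisfies (3.2) by (3.4). For $x>0$, integrate
$$W(z-i\pi/2)\tanh\big(\tfrac\pi2e^zx\big)$$
around the strip $0\le\operatorname{Im}z\le\pi$. The second factor changes sign under $z\mapsto z+i\pi$. Its poles in the strip are the points $\log(k/x)+i\pi/2$, with $k$ odd and positive, and its residues there are $2/(i\pi k)$. It is uniformly bounded on the vertical segments $|e^z|x=2j$, $j\in\mathbf N$, and as $\operatorname{Re}z\to-\infty$. The residue theorem therefore gives
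$$\int_{\mathbf R}\gamma(v)\tanh\big(\tfrac\pi2e^vx\big)\,dv=\sum_{k\text{ odd}}\frac1k\,W\Big(\log\frac kx\Big).\tag{3.6}$$
Let $g_t$ be the network obtained from the left side by Lemma 3.1. By (3.5), replacing $\omega_T$ with $\omega$ on the right side changes it by at most
$$CT^{-1}\sum_kk^{-1}e^{-2|\log(k/x)|}\le CT^{-1}.$$
Setting $x=e^u$ and multiplying by $e^{u/p}$ proves (3.3).

*The case $p<2$.* For $s=\kappa+i\tau$ with $|\kappa|\le T$, put
$$\widehat W(s)=\int W(v)e^{sv}dv=e^{(s+it)^2/(4T)}\int\omega(y)e^{(s+it)y}dy .$$
Then $|\widehat W(s)|\le Ce^{2T-\tau^2/(8T)}$. Hankel's formula, on the contour made of the unit circle and the two sides of $(-\infty,-1]$, gives
$$\Big|\frac{T^s}{\Gamma(s)}\Big|=\Big|\frac T{2\pi i}\int e^{Tz}z^{-s}dz\Big|\le CTe^{T+\pi|\tau|}.$$
Hence the entire function
$$\gamma(z)=\frac1{2\pi i}\int_{\operatorname{Re}s=\kappa}\widehat W(s)\frac{T^s}{\Gamma(s)}e^{sz}\,ds$$
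does not depend on $\kappa\in[-T,T]$. Taking $\kappa=\pm T$ proves (3.2), with a larger constant $B$. Taking $\kappa=1$ and using Fubini's theorem, we get
$$\int\gamma(v)\exp(-Te^vx)\,dv=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\widehat W(s)x^{-s}ds=W(\log x).$$
For $y>0$ we have $\varphi(y)=\sum_k(-1)^{k-1}e^{-ky}$, with partial sums bounded by $1$. By dominated convergence,
$$\int\gamma(v)\varphi(Te^vx)\,dv=\sum_{k\ge1}(-1)^{k-1}W(\log kx).\tag{3.7}$$
Apply Lemma 3.1 again. For $x=e^{-u}$ with $u\ge-1$, replacing $\omega_T$ with $\omega$ costs at most $CT^{-1}\sum_ke^{-2|\log k-u|}\le CT^{-1}e^u$. Multiplying by $e^{-u/p}$ proves (3.3). □

For the rest of this section $T$ is large, and
$$H=\frac T{\log T},\qquad\delta=\frac\pi T,\qquad1\le L\le\frac{\log T}{10},\qquad I=x\big([-\delta,L+\delta]\big).$$
For $-\delta\le u\le L+\delta$, the right side of (3.1) is $O(T^{1/20})$ and that of (3.3) is $O(T^{-1/2})$. Put
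$$\Delta_\pm g(u)=x(u)^{1/p}\big[g(x(u))+g(x(u\pm\delta))\big].$$

**Lemma 3.3.** *(a) Let $g$ be real and let $h\in M_N$ on $I$. For all $u\in[0,L]$ outside a set of measure at most $2\delta N$,*
$$2|Ug(u)|\le|\Delta_+g(u)|+|\Delta_-g(u)|+2\sum_{j=-1}^1|U(g-h)(u+j\delta)|.\tag{3.8}$$
*(b) For $t\in[T-H,T]$ and $u\in[0,L]$,*
$$|\Delta_\pm g_t(u)|\le\frac{\pi|A_t(u)|}{\log T}+CT^{-1/2}.\tag{3.9}$$

**Proof.** (a) Exclude those $u$ for which $x([u-\delta,u+\delta])$ contains a breakpoint of $h$. Write $x=x(u)$ and $x_\pm=x(u\pm\delta)$. By monotonicity, $h(x)=\theta h(x_+)+(1-\theta)h(x_-)$ for some $\theta\in[0,1]$. With $\xi=g-h$, this gives
$$2g(x)=\theta[g(x)+g(x_+)]+(1-\theta)[g(x)+g(x_-)]+\xi(x)-\theta\xi(x_+)-(1-\theta)\xi(x_-).$$
Multiply by $x^{1/p}$ and use $e^{\delta/p}\le2$.

(b) This follows from (3.1), (3.3) and $|1+e^{\pm it\delta}|\le\pi/\log T$. □

Let $\nu$ be a probability measure on $[T-H,T]$, and put
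$$V(u)=\int|A_t(u)|^2\,d\nu(t).$$
We associate with $\nu$ a random real network $g=\sum_jc_j\psi(a_jx)$. Its hidden layer is that of Lemma 3.2, and $(c_j)$ is the centered Gaussian vector with covariance $\operatorname{Re}\int c_j(t)\overline{c_l(t)}\,d\nu(t)$. For every real linear functional $\ell$,
$$\mathbf E\,\ell(g)^2=\int|\ell(g_t)|^2\,d\nu(t).\tag{3.10}$$

**Lemma 3.4.** *Let $p<\infty$. Suppose that $V\le C_1$ on $[0,L]$ and that $\Lambda:=\int_0^LV^{p/2}du\ge1$. Then, with probability at least $c$,*
$$\|g\|_{L^p(I)}\le C\Lambda^{1/p}\quad\text{and}\quad\|g-h\|_{L^p(I)}\ge c\Lambda^{1/p}\ \text{ for all }h\in M_N,\ N\le cT\Lambda.$$
*The constants depend only on $p$ and $C_1$.*

**Proof.** Put $G=Ug$. By (3.3) and (3.10), $G(u)$ is Gaussian with standard deviation $\sqrt{V(u)}+O(T^{-1/2})$. By the bound on $A_t'$ in (3.1), this stays bounded on all of $[-\delta,L+\delta]$.

Let $Z=\int_0^L|G|^p$. The equivalence of Gaussian moments and (3.9) give
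$$\mathbf EZ\asymp\Lambda,\qquad\mathbf E\int_{-\delta}^{L+\delta}\big(|G|^p+|G|^{2p}\big)\le C\Lambda,\qquad\mathbf E\int_0^L|\Delta_\pm g|^p\le\frac{C\Lambda}{\log^pT}.$$
Minkowski's inequality gives $(\mathbf EZ^2)^{1/2}\le C\,\mathbf EZ$. By the Paley–Zygmund inequality, $Z\ge c\Lambda$ with probability at least some $c_0>0$. By Markov's inequality, the other integrals obey their displayed bounds, with larger constants, outside an event of probability $c_0/2$.

Take a realization with all these properties. The exceptional set $\mathcal E$ in Lemma 3.3(a) satisfies
$$\int_{\mathcal E}|G|^p\le(2\delta N)^{1/2}(C\Lambda)^{1/2}\le Z/2,$$
provided that $N\le cT\Lambda$ with $c$ small. Taking $L^p$ norms over $[0,L]\setminus\mathcal E$ in (3.8), we obtain
$$c\Lambda^{1/p}\le C\Lambda^{1/p}/\log T+6\|g-h\|_{L^p(I)}.$$
This proves the lemma. □

It remains to choose $\nu$ so that $V$ is spread over many scales.

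**Lemma 3.5.** *For large $T$ one can choose $\nu$ and $L$ so that $V\le C$ on $[0,L]$ and*
$$\int_0^LV^{p/2}du\ge c\Lambda_p(T)\quad(p<\infty),\qquad\int_0^LV\,du\ge cL\ge c\log\log T\quad(p=\infty).$$
*For $p=2$ one can take the uniform measure.*

**Proof.** Put $Q=T^{1/10}$. We take $\nu$ with density proportional to a nonnegative function
$$R(t)=\sum\rho(a/b)\,(a/b)^{-it}.$$
Here the sum runs over reduced fractions with odd $a,b\le Q$, and $0\le\rho\le1=\rho(1)$. We set $\rho=0$ on all other fractions.

For distinct positive integers $i,j\le eQ^2$, the mean of $(i/j)^{\sqrt{-1}\,t}$ over $[T-H,T]$ is $O(Q^2/H)$. Since $R$ has at most $Q^2$ terms,
$$\int(k/l)^{it}d\nu(t)=\rho(k/l)+O(Q^4/H),\qquad k,l\le eQ.$$
Thus, for $0\le u\le L$,
$$V(u)=\sum_{k,l}\epsilon_k\epsilon_l\frac{\rho(k/l)}{(kl)^\sigma}w(\log k-u)w(\log l-u)+O(T^{-1/3}).\tag{3.11}$$
If $\rho(k/l)\neq0$, then $k=da$ and $l=db$ with $a,b$ odd and coprime, and so $\epsilon_k=\epsilon_l=\epsilon_d$. Hence every term in (3.11) is nonnegative, and
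$$V(u)=\sum_d\epsilon_d^2d^{-2\sigma}\,\Pi(u-\log d)+O(T^{-1/3}),\tag{3.12}$$
where
$$\Pi(u)=\sum_{(a,b)=1}\frac{\rho(a/b)}{(ab)^\sigma}w(\log a-u)w(\log b-u).$$

*The case $\sigma=1/2$.* Take $R=1$ and $L=\frac1{10}\log T$. The sum in (3.12) is $\sum_{d\text{ odd}}d^{-1}w(\log d-u)^2$. It is bounded above for all $u$, and bounded below by a positive constant for $u\ge1$.

*The case $\sigma=1$.* Let $y=\sqrt{\log T}$, $A=\lceil4\log y\rceil$ and $L=\log y-1$. Take the following product of Fejér kernels over the odd primes $q\le y$:
$$R(t)=\prod_q\sum_{|j|<A}\Big(1-\frac{|j|}A\Big)q^{-ijt}.$$
Its numerators and denominators are at most $y^{Ay}\le Q$. If $k,l\le y$ are odd, then $kl$ has at most $2\log y$ prime factors, counted with multiplicity. Therefore $\rho(k/l)\ge1-2(\log y)/A\ge\frac12$. By (3.11), $V\ge c$ on $[1,L]$, and by (3.1), $V\le C$.

*The case $1/2<\sigma<1$.* Let $y=\lfloor\frac1{20}\log T\rfloor$ and let $\mathcal P$ be the set of primes in $(y,2y]$. Their number is $M\asymp y/\log y$, and their product is at most $4^y\le Q$. Put $\mu_0=M/(2(2y)^\sigma)$ and
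$$R(t)=\kappa\int_0^{\mu_0}\prod_{q\in\mathcal P}\Big(1+\frac{2\mu q^\sigma}M\cos(t\log q)\Big)\sqrt\mu\,e^{-2\mu}\,d\mu ,$$
where $\kappa\asymp1$ is chosen so that $\rho(1)=1$. Every factor is nonnegative.

Let $q_1,q_2,\dots$ and $q_1',q_2',\dots$ be independent and uniformly distributed in $\mathcal P$. Put $X_i=\log(q_1\cdots q_i)$ and $X_j'=\log(q_1'\cdots q_j')$. Let $\mathcal D_{ij}$ be the event that these $i+j$ primes are distinct. Expanding the product gives
$$\Pi(u)=\kappa\sum_{i,j\ge0}b_{ij}\,\mathbf E\big[w(X_i-u)w(X_j'-u)\mathbf 1_{\mathcal D_{ij}}\big],\qquad b_{ij}=\frac1{i!\,j!}\int_0^{\mu_0}\mu^{i+j+1/2}e^{-2\mu}d\mu .$$
By Stirling's formula,
$$b_{ij}\le\frac{\Gamma(i+j+3/2)}{2^{i+j+3/2}\,i!\,j!}\asymp\sqrt{i+j+1}\binom{i+j}i2^{-i-j}\le C.\tag{3.13}$$
The steps of both walks exceed $2$. So in each realization, at most one pair $(i,j)$ contributes at a given $u$. Hence $\Pi\le C$ on $\mathbf R$. Since $2\sigma>1$, (3.12) gives $V\le C$.

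For the lower bound, let $K=\lfloor\sqrt{\mu_0/8}\rfloor$ and $L=2K^2\log(2y)+1\asymp y^{1-\sigma}$. Divide the integers in $(K^2,2K^2]$ into $K$ consecutive blocks $\mathcal B$ of length $K$.

For $i,j\le2K^2$, the gamma distribution with density proportional to $\mu^{i+j+1/2}e^{-2\mu}$ has mean at most $\mu_0/2$. So at least half of its mass lies in $[0,\mu_0]$. If $i$ and $j$ lie in the same block, then $|i-j|\le\sqrt{i+j}$, and the formula in (3.13) gives $b_{ij}\ge c$.

The probability of a repetition among the first $2K^2$ primes of the two walks is at most $CK^4/M\le Cy^{1-2\sigma}$. By independence of the walks,
$$\Pi(u)\ge c\sum_{\mathcal B}F_{\mathcal B}(u)^2-Cy^{1-2\sigma},\qquad F_{\mathcal B}(u)=\mathbf E\sum_{i\in\mathcal B}w(X_i-u).$$

Each $F_{\mathcal B}$ is supported in $[0,L]$. For $i\le 2K^2$, the variance of $X_i$ is at most $2K^2$, so $|X_i-\mathbf EX_i|\le2K$ with probability at least $\frac12$. The means for $i\in\mathcal B$ lie in an interval of length $K\log(2y)$. Thus $F_{\mathcal B}$ has integral at least $K/2$ over an interval of length $CK\log y$. By the Cauchy–Schwarz inequality, $\int F_{\mathcal B}^2\ge cK/\log y$.

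Summing over the blocks and keeping only $d=1$ in (3.12), we find
$$\int_0^LV\,du\ge cL/\log^2y .$$
Now use Jensen's inequality if $p>2$, and the bound $V\le C$ if $p<2$. We obtain
$$\int_0^LV^{p/2}du\ge c\,y^{1-\sigma}(\log y)^{-\max\{2,p\}}\ge c(\log T)^\beta,$$
because $\beta<1-\sigma$. □

## 4. Proof of the Main Results

**Proof of Theorem 2.1.** Choose $T=cn$ so that the hidden layer of Lemma 3.2 has at most $n$ units. Take $\nu$ and $L$ from Lemma 3.5.

If $p<\infty$, Lemma 3.4 gives a nonzero real network $g$ with
$$\|g-h\|_{L^p(I)}\ge c\|g\|_{L^p(I)}\qquad\text{for all }h\in M_N,\ N\le cn\Lambda_p(n).\tag{4.1}$$

If $p=\infty$, choose $t\in[T-H,T]$ with $\int_0^L|A_t|^2\ge cL$. By (3.1) and (3.3), one of the networks $g=\operatorname{Re}g_t$, $g=\operatorname{Im}g_t$ satisfies $|g|\le C$ and $\int_0^L|Ug|^2\ge cL$. Hence $|Ug|\ge c$ on a subset of $[0,L]$ of measure at least $cL$. By (3.9), $\Delta_\pm g=O(1/\log T)$. For $N\le cTL$ with $c$ small, (3.8) holds on a part of that subset of positive measure. This gives (4.1) again.

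Finally, map $I$ affinely onto $[-\pi,\pi]$ and normalize $g$. □

**Proof of Theorem 2.2.**

*Lower bound estimation (Part 1).* Take $p=2$, $T=cn$ and $\nu$ uniform, and let $g=\sum c_j\tanh(a_jx)$ be the random network. With probability tending to one, $\sum|c_j|\le e^{CT}$. Put $\kappa=\sum c_j$. Since $a_j\ge c$, we can fix $X=CT$ so that on this event
$$|g(x)-\kappa|\le e^{-cx}\qquad(x\ge X).\tag{4.2}$$

The mean value theorem of Ref. 8 states that the integral of $|\sum b_kk^{it}|^2$ over an interval of length $H$ is $\sum|b_k|^2(H+O(k))$. It gives $V(u)\le C(1+e^u/H)$ for all $u$. Together with (3.3), this yields
$$\mathbf E\int_0^{2X}g^2dx\le C\int_{-1}^{\log2X}(1+e^u/H)\,du+CXT^{-2}\le C\log T.$$
So some realization satisfies (4.2), the conclusions of Lemma 3.4 with $\Lambda\asymp\log T$, and $\int_0^{2X}g^2\le C\log T$. For this realization, (4.2) implies $\kappa^2X\le C\log T$.

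The odd network $g^*=g-\kappa\tanh(a_1x)$ therefore has $\|g^*\|_{L^2(\mathbf R)}^2\le C\log T$. Since $I\subset[0,2T^{1/10}]$, we also have $\|g^*-g\|_{L^2(I)}=o(1)$. Hence the distance of $g^*$ from $M_N$ is at least $c\sqrt{\log T}$ for $N\le cT\log T$. A constant dilation and a normalization prove Part 1.

*Upper bound estimation (Part 2).* By oddness it suffices to work on $(0,\infty)$, and we assume $\|g\|_{L^2(0,\infty)}=1$. Square integrability forces $\sum c_j=0$, so $g=-2\sum c_j\varphi(2a_jx)$. For $\operatorname{Re}s>0$, the Mellin transform of $g$ is
$$\widetilde g(s)=D(s)\,\Gamma(s)(1-2^{1-s})\zeta(s),\qquad D(s)=-2\sum_jc_j(2a_j)^{-s}.$$
By Plancherel's theorem, $\int|\widetilde g(\frac12+i\tau)|^2d\tau=2\pi$.

By Selberg's central limit theorem [12], $|\zeta(\frac12+i\tau)|\ge1$ on a subset of $[n,2n]$ of measure $(\frac12+o(1))n$. Hence $|D(\frac12+i\tau)|\le e^{Cn}$ on a subset of measure at least $n/4$.

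We use Nazarov's inequality [9]: an $n$-term exponential sum $P$ with real frequencies satisfies
$$\sup_J|P|\le(C|J|/|\mathcal E|)^{n-1}\sup_{\mathcal E}|P|$$
for every interval $J$ and every $\mathcal E\subset J$ of positive measure. It gives $|D(\frac12+i\tau)|\le e^{Cn}(1+|\tau|/n)^n$ for all real $\tau$. Apply the maximum principle to the bounded functions $D(\frac12+z)(2n)^{\mp z}(1\pm z/n)^{-n}$ in the half-planes $\pm\operatorname{Re}z\ge0$. We obtain
$$|D(\tfrac12+z)|\le e^{Cn}(2n)^{|\operatorname{Re}z|}(1+|z|/n)^n\qquad(z\in\mathbf C).\tag{4.3}$$
This has three consequences.

First, on the line $s=\frac12+i\tau$ we have $|\Gamma(s)\zeta(s)|^2\le Ce^{-3|\tau|}$, so $|\widetilde g(s)|^2\le e^{Cn-|\tau|}$. Thus $\int|s|^{2n}|\widetilde g(s)|^2d\tau\le(Cn)^{2n}$. Hölder's inequality and Plancherel's theorem give
$$\|xg'\|_{L^2(0,\infty)}\le Cn.\tag{4.4}$$

Second, invert the Mellin transform on $\operatorname{Re}s=n+\frac12$, using $|\Gamma(n+\frac12+i\tau)|\le(n+|\tau|)^n|\Gamma(\frac12+i\tau)|$. This gives $|g(x)|\le n^{Cn}x^{-n}$ for $x\ge1$. So the $L^2$ norm of $g$ on $[n^{C'},\infty)$ is at most $e^{-n}$, for a suitable constant $C'$.

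Third, the Taylor coefficients of $\tanh$ are bounded by $1$, and (4.3) gives
$$\Big|\sum_jc_ja_j^l\Big|=2^{-l-1}|D(-l)|\le e^{Cn}(en)^l .$$
On $J=[0,1/(2en)]$, the function $g$ is therefore within $e^{-n}$ of a polynomial $P$ of degree $d\le Cn$. The inequality $\|P\|_{L^\infty(J)}\le(d+1)|J|^{-1/2}\|P\|_{L^2(J)}$ shows that $|g|\le Cn^{3/2}$ on $J$. So the $L^2$ norm of $g$ on $[0,n^{-6}]$ is $O(n^{-3/2})$.

Now cover $[n^{-6},n^{C'}]$ by a geometric mesh of ratio $1+c\varepsilon/n$. It has at most $C\varepsilon^{-1}n\log n$ cells. Let $h$ be the mean of $g$ on each cell, and $0$ elsewhere. By Poincaré's inequality and (4.4), the error on the mesh is at most $\varepsilon/2$ if $c$ is small. The remaining error is $o(1/n)$. This proves Part 2.

*Networks with bounded weights (Part 3).* Take $g$ from Part 1 with $m=\lfloor c_1\log n\rfloor$ units, where $c_1$ is so small that $\sum|c_j|\le\sqrt n$. Then $|g(x)|\le2\sqrt n\,e^{-2|x|}$. Put $S=10\log n$, $k=\lfloor n/m\rfloor$ and
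$$F(x)=\sum_{i=1}^kg(x-iS),\qquad S/2\le x\le(k+\tfrac12)S .$$
On the $i$th cell of length $S$ we have $F=g(\cdot-iS)+O(n^{-9})$, and the $L^2$ norm of $g(\cdot-iS)$ outside this cell is $o(1)$. Hence $\int F^2\asymp k$.

Let $h\in M_N$ with $N\le c_2km\log m$. On at least half of the cells, $h$ has at most $2(N+k)/k$ monotone pieces. If $c_2$ is small, Part 1 applies on each such cell to $h$ extended by zero. Therefore $\int(F-h)^2\ge ck$.

We have $km\log m\asymp n\log\log n$ and $kS\le Cn$. After mapping the interval onto $[-\pi,\pi]$ and normalizing, the slopes and biases are $O(n)$ and the outer weights are $O(\sqrt{n\log n})$. □

**Proof of Theorem 2.3.** For Part 1, choose disjoint intervals $I_i\subset[-\pi,\pi]$, $i\ge i_0$, with centers $x_i$ and lengths $4^{-i^2}$. Let $g$ be the network of Theorem 2.2(1) with $2^i$ units, and put $g_i(x)=\sqrt b\,g(b(x-x_i))$.

Since $g$ decays exponentially, we can take $b$ so large that $|g_i|\le1$ outside $I_i$ and the $L^2$ norm of $g_i$ outside $I_i$ is as small as we wish. Extending competitors by zero, we then have
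$$\|g_i-h\|_{L^2(I_i)}\ge c\qquad\text{for }h\in M_N,\ N\le c\,i2^i .$$

Put $f=\sum_i2^{-i\alpha}g_i$, extended periodically. The partial sum up to $i$ has fewer than $2^{i+1}$ units, which gives the upper bound in (2.2). Also $\|f-2^{-i\alpha}g_i\|_{L^2(I_i)}\le C2^{-i^2}$. Given a large $n$, take the least $i$ with $n\le c\,i2^i$. Then $2^i\asymp n/\log n$ and $E(f,M_n)_2\ge c2^{-i\alpha}$.

For Part 2, let $f=\sum_in_i^{-\alpha}g_i$, where $g_i\in SN_{n_i}$ is given by Theorem 2.1 and $n_{i+1}\ge2n_i$. If $2n_i\le n<2n_{i+1}$, then
$$E(f,SN_n)_p\le Cn_{i+1}^{-\alpha}\le Cn^{-\alpha}.$$

Let $\mathcal A_N$ denote either $S_{N,r}$ or $R_N$. Put $N_i=\lfloor c_1n_i\Lambda_p(n_i)\rfloor$, with $c_1$ so small that (2.1) applies to the difference of any two elements of $\mathcal A_{N_i}$.

The partial sum $f_{i-1}=\sum_{j<i}n_j^{-\alpha}g_j$ is smooth, so $E(f_{i-1},\mathcal A_N)_p=O(N^{-r})$. Since $r>\alpha$, we can choose the $n_i$ successively so large that, for both choices of $\mathcal A$,
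$$E(f_{i-1},\mathcal A_{N_i})_p+\sum_{j>i}n_j^{-\alpha}=o(n_i^{-\alpha}).$$
Then (2.1) gives $E(f,\mathcal A_{N_i})_p\ge cn_i^{-\alpha}$, which is (2.3).

If $p=\infty$, add a multiple of $SG$ so that $f(-\pi)=f(\pi)$. This costs one unit. The added function is smooth, so (2.3) still holds at $N=\lfloor N_i/2\rfloor$. □

**Proof of Theorem 2.4.** Take $p=\infty$ and $T=t\ge t_0$, with $t_0$ large. The network $g_t$ is odd, and it is bounded by $C$ on $\mathbf R$ by (3.1) and (3.3). With $G(u)=g_t(e^u)$ and $\delta=\pi/t$, the same estimates give
$$G(u+\delta)-G(u)=-2e^{-itu}A_t(u)+O(1/t).$$
Put $Y(t)=\int_{-1}^{\log t}|A_t(u)|\,du$. Since $A_t=1$ on $[-\frac12,0]$, we have $Y(t)\ge\frac12$. Hence
$$\operatorname{Var}g_t\ge\frac1\delta\int_{-1}^{\log t}|G(u+\delta)-G(u)|\,du\ge ct\,Y(t).$$

The real or the imaginary part of $g_t$ has at least half of this variation. Subtract from it a bounded multiple of $\tanh x$ so that it vanishes at $\pm\infty$. This changes the variation by $O(1)$. If $t\le cn$, a sum of $\lfloor n/(Ct)\rfloor$ widely separated translates of the result lies in $SN_n$ and is bounded by $C$. Therefore
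$$\Theta_n\ge cn\,Y(t)\qquad(t_0\le t\le cn).\tag{4.5}$$

We have $\sum_{k\le t}k^{-1+it}=\zeta(1-it)+O(1)$ by Theorem 4.11 of Ref. 17. Integrating $A_t$ term by term, we get
$$\int_{-1}^{\log t}A_t(u)\,du=\Big(\int w\Big)\sum_{\substack{k\le t\\k\text{ odd}}}k^{-1+it}+O(1)=\Big(\int w\Big)(1-2^{-1+it})\zeta(1-it)+O(1).$$
Since $Y(t)\ge\frac12$, it follows that $|\zeta(1+it)|\le CY(t)$. As $\zeta(1+it)$ is bounded for $2\le t\le t_0$, (4.5) proves the first inequality in (2.4).

Finally, Lemma 3.5 with $T=cn$ and the bound $|A_t|\le C$ give a $t\in[T-H,T]$ with $Y(t)\ge c\log\log n$. With (4.5), this proves the second inequality. □

## 5. Conclusion

With free weights, logistic and piecewise linear units do not have the same essential order of approximation, even in one variable and below saturation. The Bernstein inequality for splines fails for logistic networks, by at least a factor $\log n$ in the number of units when $p=2$. Any estimate of the total variation of logistic networks also contains an estimate of $\zeta(1+it)$.

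We have proved a matching upper bound only in $L^2(\mathbf R)$, for units with a common center and slope ratio at most $n$. We do not know whether $O(n\log n)$ pieces suffice, at fixed relative accuracy, for every logistic network with $n$ units. Nor do we know whether the factors $\Lambda_p$ are optimal for $p\ne2$. Our results concern individual functions, and they do not change the known worst-case orders on Sobolev classes.
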